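\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\def\Pmax{\textup{P$^{\max}_{\mbox{\tiny return}}$}}
\def\Pave{\textup{P$^{\mathrm{ave}}_{\mbox{\tiny return}}$}}
\def\gmax{g^{\max}}
\def\eps{\varepsilon}
\def\uy{\underline{y}}
\def\up{^{\uparrow}}

\title{A square-root approximation threshold for the waiting time of returning shuttles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Identical users reach a terminal at known times. Identical shuttles take them away and come back after a fixed delay, and loading takes a time proportional to the load. How close to the smallest average waiting time can a polynomial algorithm get? We determine the exponent of the best possible ratio. For $n$ users and every fixed capacity $C\geq 2$, a ratio $n^{1/2-\eps}$ is NP-hard to achieve, while a ratio $O(\sqrt n)$ is achieved in polynomial time for any fleet. The lower bound also holds for fixed-parameter algorithms in the fleet size, unless FPT${}={}$W[1]. We further show that the maximum waiting time has no polynomial approximation scheme unless P${}={}$NP, and that the average waiting time is minimized exactly in polynomial time when loading is instantaneous.
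\end{abstract}

\maketitle

\section{Introduction}

Motivated by the trucks queuing at the Channel Tunnel, Daudet and Meunier~\cite{DM} asked how a fleet of $S$ shuttles should be scheduled when the demand is known in advance. They gave efficient algorithms for shuttles that make a single trip. For shuttles that return, they approximated the maximum waiting time with an algorithm exponential in $S$, found it impractical already for two shuttles, and left the average waiting time open.

In transportation science, such questions go back to the continuous approximations of Newell~\cite{Newell} and Hurdle~\cite{Hurdle}. In scheduling theory, the problem is the serial batching of identical jobs with release dates on identical parallel machines, with a bounded batch size. The same affine batch duration is used to model inference servers~\cite{Inoue}. The closest results are all positive. Baptiste~\cite{Baptiste} gave polynomial algorithms for batching identical jobs with release dates on one machine. Cheng, Chen, Kovalyov, and Lin~\cite{CCKL} treated identical jobs on parallel serial-batching machines without release dates. Condotta, Knust, and Shakhlevich~\cite{CKS} and Koehler and Khuller~\cite{KK} solved deadline problems on parallel machines when the duration of a batch does not depend on its size. To our knowledge, no hardness result was known for returning shuttles.

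We show that the combination of these features is very hard: with $n$ users, the average waiting time cannot be approximated within $n^{1/2-\eps}$, even with two seats per shuttle. We also give an algorithm matching this exponent. Kellerer, Tautenhahn, and Woeginger~\cite{KTW} found the same threshold for the total flow time on one machine. There, the hardness comes from packing jobs of different lengths. Here users differ only by their arrival times, and the hardness comes from deciding which shuttle leaves with an empty seat. It disappears when loading takes no time.

\section{Model}

\subsection{The problems}
There are $S$ shuttles of integer capacity $C$, all initially in the terminal. The loading of a shuttle starts once all its users have arrived, and loading $x$ users takes a time $\nu x$. The shuttle then leaves, and is available again after a time $\pi$. A user waits from arrival until departure. As in~\cite{DM}, problem \Pave{} asks to minimize the average waiting time, or equivalently the total one, and \Pmax{} asks to minimize the maximum waiting time $\gmax$.

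\subsection{The demand}
There are $n$ users, arriving at times $0\leq t_1\leq\cdots\leq t_n$. The cumulative demand is $D(t)=|\{k\colon t_k\leq t\}|$.

\subsection{Mathematical model}
A solution consists of departure times $d_1,\ldots,d_m$ and cumulative loads $0=y_0,y_1,\ldots,y_m=n$. Users board in order of arrival, and the loads $x_j=y_j-y_{j-1}$ must satisfy
\begin{equation}\label{P}\tag{P$_{\mbox{\tiny return}}$}
0\leq x_j\leq C,\qquad d_{j-1}\leq d_j,\qquad y_j\leq D(d_j-\nu x_j),\qquad d_j+\pi+\nu x_{j+S}\leq d_{j+S}.
\end{equation}
This is the program of~\cite{DM}, with overtaking forbidden throughout.

We also consider \emph{free schedules}, in which no order is imposed on shuttles or users. A free schedule is a finite or countable family of nonempty trips carrying everybody. A trip has a shuttle, a \emph{start} $s$, and a load $x\leq C$ made of users, or fractions of users, who have arrived by time $s$. It leaves at $s+\nu x$, and the next start of that shuttle is at least $s+\nu x+\pi$. Deleting the empty trips of a solution of \eqref{P} gives a free schedule.

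A solution or a free schedule is \emph{integral} if no user is split. Each problem has thus four \emph{variants}: free or not, integral or not. Users can be split in~\cite{DM}, and the free integral variant is the one of scheduling theory.

\subsection{Computational model}
The input consists of $S$, $C$, and the rational numbers $\nu,\pi,t_1,\ldots,t_n$. This differs from~\cite{DM}, where the demand and $\pi$ are constants, and where the algorithm for returning shuttles assumes a positive arrival rate. Our lower bounds do not exclude approximation schemes in that model.

\section{Main results}

\subsection{Minimizing the average waiting time}
Below, $f$ is any computable function and ETH is the exponential time hypothesis.

\begin{theorem}\label{thm:hard}
Fix $C\geq2$ and $\eps\in(0,\frac12)$. In each of the four variants, the optimal value of \Pave{} cannot be approximated within a factor $n^{1/2-\eps}$
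\begin{itemize}
\item in polynomial time, unless \textup{P${}={}$NP},
\item in time $f(S)\,n^{O(1)}$, unless \textup{FPT${}={}$W[1]},
\item in time $f(S)\,n^{o(S)}$, unless ETH fails.
\end{itemize}
This holds even if $\nu=1$ and $\pi,t_1,\ldots,t_n$ are integers bounded by a polynomial in $n$.
\end{theorem}

\begin{theorem}\label{thm:algo}
One can compute in polynomial time an integral solution of \eqref{P} whose average waiting time is at most $29\,C\lceil\sqrt n\rceil$ times that of every integral free schedule.
\end{theorem}

For indivisible users and every fixed $C\geq2$, the approximation exponent is therefore exactly $1/2$ unless P${}={}$NP, whether or not overtaking is allowed. We do not know whether the factor $C$ in Theorem~\ref{thm:algo} is needed.

\subsection{Minimizing the maximum waiting time}

\begin{theorem}\label{thm:max}
Fix $C\geq2$. There is $\eps_0>0$ such that, in each of the four variants, approximating \Pmax{} within $1+\eps_0$ is NP-hard. Moreover, no algorithm computes a $(1+\eps)$-approximation for every $\eps>0$ in time $f(S)(n/\eps)^{O(1)}$ unless \textup{FPT${}={}$W[1]}, or in time $f(S)(n/\eps)^{o(S)}$ unless ETH fails. The data can be restricted as in Theorem~\ref{thm:hard}.
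\end{theorem}

An exponent linear in $S$, as in \cite[Theorem~3]{DM}, is thus unavoidable for such schemes once the demand is part of the input. We leave open whether \Pmax{} has a constant-factor approximation.

\subsection{When loading takes no time}

\begin{proposition}\label{prop:zero}
If $\nu=0$, an integral solution of \eqref{P} minimizing the average waiting time over all integral free schedules can be computed in polynomial time.
\end{proposition}

In scheduling notation, this solves $P\mid p\text{-batch},\,b<n,\,r_j,\,p_j=p\mid\sum C_j$. Its one-machine case is due to Baptiste~\cite{Baptiste}.

Proposition~\ref{prop:zero} is proved in Section~\ref{sec:zero}, Theorems~\ref{thm:hard} and~\ref{thm:max} in Section~\ref{sec:hard}, and Theorem~\ref{thm:algo} in Sections~\ref{sec:algo} and~\ref{sec:lemmas}. These three parts are independent and have their own notation.

\section{When loading takes no time}\label{sec:zero}

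We use a linear program in the style of Brucker and Kravchenko~\cite{BK}, after splitting the users by residues modulo $C$. A similar splitting is used for mixed-integer sets in~\cite{CDEW}.

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
If $\pi=0$, everybody leaves on arrival. Assume $\pi>0$. Moving the trips of an integral free schedule as early as possible puts all departures in the set $\{t_k+a\pi\colon 1\leq k\leq n,\ a=0,\ldots,n\}=\{\theta_1<\cdots<\theta_H\}$. Refilling the trips in order of arrival does not change the total waiting time. Each trip then carries at most one user of each residue class $\rho$ modulo $C$.

Let $D_\rho$ be the cumulative demand of class $\rho$. Let $N_h$ count the trips leaving by time $\theta_h$, and let $E_{\rho,h}$ count those among them with no user of class $\rho$. With $N_0=E_{\rho,0}=0$, these numbers are feasible for
$$
\begin{array}{rll}
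\operatorname{Min} & \multicolumn{2}{l}{\sum_{h=1}^{H-1}(\theta_{h+1}-\theta_h)\sum_\rho\big(D_\rho(\theta_h)-N_h+E_{\rho,h}\big)}\smallskip\\
\mbox{s.t.} & N_{h-1}\leq N_h,\quad E_{\rho,h-1}\leq E_{\rho,h} & \\
& N_h-E_{\rho,h}\leq D_\rho(\theta_h) & \mbox{with equality for $h=H$}\\
& N_h-N_{i-1}\leq S & \mbox{whenever $0\leq\theta_h-\theta_i<\pi$,}
\end{array}
$$
and the objective is the total waiting time. Every constraint bounds a difference of two variables by an integer. By total unimodularity, an integer optimal solution is found in polynomial time.

In this solution, redefine successively $E_{\rho,h}=\max(E_{\rho,h-1},N_h-D_\rho(\theta_h))$. This increases no variable and preserves feasibility, hence optimality. Now $N_h-E_{\rho,h}$ increases at step $h$ by an integer between $0$ and $N_h-N_{h-1}$. Let $N_h-N_{h-1}$ trips leave at $\theta_h$, and put that many users of class $\rho$ in distinct ones. Delete the empty trips and refill the others in order of arrival. The result satisfies \eqref{P} and has the value of the linear program.
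\end{proof}

\section{When loading takes time: lower bounds}\label{sec:hard}

In this section $\nu=1$ and $C\geq2$. The users come in widely separated rounds of $SC-1$, so each round has one empty seat. The shuttle that gets it comes back one time unit earlier. A shuttle that is too early misses its last user, and then either it idles or the empty seat stays at or ahead of it. The shuttles thus act as counters, which the arrival times can test. Idleness is finally charged over a long stream of full rounds. Amplifying a delay by a stream of jobs is classical~\cite{KTW}; streams of full batches appear in the online lower bounds of~\cite{Christou}.

\subsection{The construction}
We are given variables $1,\ldots,p$ with values in $\{0,\ldots,q\}$, where $p,q\geq 1$, a list of $m$ \emph{tests}, and an integer $k$ with $1\leq k\leq m$. A test prescribes values to some variables, and is \emph{satisfied} by the assignments that agree with it. The construction has integer parameters $\lambda\geq1$, $L\geq2$, and $H\geq0$.

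The \emph{positions} $1,\ldots,S$ are, in this order, some \emph{front} positions, two positions $\ell_v,\ell_v+1$ for each variable $v=1,\ldots,p$, and some \emph{rear} positions. Position $i$ has an integer \emph{quota} $c_i\geq0$. The two positions of a variable have quota $\lambda q$ each. The front quotas sum to $\lambda(m-k)$, and the rear ones to $\lambda k$. Set
$$c=\max_ic_i,\qquad R=\sum_ic_i=\lambda(2pq+m),\qquad \pi=8CL\lambda(R+L)+16cS+4H.$$
The \emph{rounds} $1,\ldots,R+L$ are, in this order:
\begin{itemize}
\item $\lambda q$ \emph{choice rounds} for each variable, in the order $v=p,p-1,\ldots,1$,
\item $\lambda$ \emph{test rounds} for each test,
\item $\lambda q$ \emph{filling rounds} for each variable,
\item $L$ \emph{final rounds}.
\end{itemize}
Let $o_i$ be the first choice round of $v$ if $i\in\{\ell_v,\ell_v+1\}$, and the first test round if $i$ is a front or rear position. Define
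$$T_{r,i}=r(\pi+C)+3ci,\qquad
\alpha_{r,i}=\begin{cases}0&\mbox{if $r\leq o_i$,}\\ c_i&\mbox{if $o_i<r<R+L$,}\\ c_i+H&\mbox{if $r=R+L$.}\end{cases}$$
Set $\beta_{r,i}=\alpha_{r,i}$, with two exceptions.
\begin{itemize}
\item In a choice or filling round of $v$, set $\beta_{r,\ell_v+1}=-\lambda$.
\item In a round of a test prescribing $z$ to $v$, set $\beta_{r,\ell_v}=\lambda z$ and $\beta_{r,\ell_v+1}=\lambda(q-z)$.
\end{itemize}
For each pair $(r,i)$, there are $C-1$ users arriving at $T_{r,i}-\alpha_{r,i}$ and one arriving at $T_{r,i}-\beta_{r,i}$. The latter is omitted when $i=S$ and $r\leq R$.

Note that $\beta_{r,i}\leq\alpha_{r,i}$, that the users of $(r,i)$ arrive strictly before those of $(r,i+1)$, and that all users of round $r$ arrive within $\pi/4$ of $r(\pi+C)$.

\begin{lemma}\label{lem:yes}
If an assignment satisfies $k$ tests, then \eqref{P} has an integral solution in which the users of the first $R$ rounds wait at most $C+4c$, those of the last round wait $C+H$, and the others wait $C$.
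\end{lemma}

\begin{proof}
Let $(z_v)$ be the assignment, and select $k$ satisfied tests. In each round, shuttles $1,\ldots,S$ carry the users of that round. For $r\leq R$ we must place the empty seat. In the choice rounds of $v$, it goes $\lambda z_v$ times to $\ell_v$ and $\lambda(q-z_v)$ times to $\ell_v+1$. In the filling rounds of $v$, these numbers are exchanged. It goes to the rear in the rounds of the selected tests, and to the front in the other test rounds. We do this so that each shuttle $i$ gets exactly $c_i$ empty seats.

Let $e_{r,i}$ be the number of empty seats of shuttle $i$ before round $r$, and start its trip in round $r$ at $T_{r,i}-e_{r,i}$. It leaves at $T_{r,i}+C-e_{r+1,i}$. Hence the departures are in order, and the shuttle is back exactly for its next start.

Since $e_{r,i}\leq\alpha_{r,i}$, at least $iC-1$ users of the round have arrived at that start. This suffices if the empty seat is at a position at most $i$. Otherwise we need $e_{r,i}\leq\beta_{r,i}$, and only the two exceptions need checking. In the first, the empty seat is never behind $\ell_v+1$. In the second, it is behind $i$ only if the test is satisfied, and then $e_{r,i}=\beta_{r,i}$.

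For $r\leq R$, a user of $(r,i)$ arrives at or after $T_{r,i}-c$ and leaves with shuttle $i$ or $i+1$, hence by $T_{r,i}+3c+C$. For $r>R$, this user leaves at $T_{r,i}+C-c_i$.
\end{proof}

\begin{lemma}\label{lem:no}
Let $0\leq\eta\leq\frac1{8(R+L)}$. Consider a free schedule in which the users waiting at least $\pi/4$ have total mass at most $\eta$. There are a number $\Lambda\geq0$, a set $B$ of variables, and a set $U$ of tests such that, with $\mu=(\Lambda+2\eta R)/\lambda$:
\begin{itemize}
\item[(a)] $|B|\leq2\mu$ and $|U|\geq k-\mu-2q|B|$;
\item[(b)] no two tests of $U$ prescribe different values to a variable outside $B$;
\item[(c)] the total waiting time is at least $CL(\Lambda-\eta L)$, and if $\eta=0$ then $\gmax\geq C+H+\Lambda/S$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The trips of a round.} Call \emph{period $r$} the interval $r(\pi+C)+[-\pi/4,\pi/2]$. The users of rounds $1,\ldots,r$ whose trip has not started by its end have mass at most $\eta$. The trips starting in period $r$ therefore carry all of round $r$ except a mass at most $\eta$, and a mass at most $\eta$ from earlier rounds. A shuttle starts at most once in a period, and $SC-1-\eta>(S-1)C$. So each shuttle starts exactly once.

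Sort the starts of period $r$ as $s_{r,1}\leq\cdots\leq s_{r,S}$. Separately, sort the departures of these trips as $d_{r,1}\leq\cdots\leq d_{r,S}$. Sorting preserves coordinatewise inequalities, so $d_{r,i}\leq s_{r,i}+C$ and $s_{r+1,i}\geq d_{r,i}+\pi$. With $u_{r,i}=C-(d_{r,i}-s_{r,i})$ and $\varphi_{r,i}=s_{r,i}-T_{r,i}$, this reads
\begin{equation}\label{eq:phase}
u_{r,i}\geq0\qquad\mbox{and}\qquad\varphi_{r+1,i}\geq\varphi_{r,i}-u_{r,i}.
\end{equation}
The sum $\sum_{h\leq i}(d_{r,h}-s_{r,h})$ is at most the load of the first $i$ trips to start, with equality for $i=S$. Hence $\sum_hu_{r,h}$ is at most $1+\eta$ for $r\leq R$, and at most $\eta$ for $r>R$. Also, if $a$ users of round $r$ have arrived by time $s_{r,i}$, then $\sum_{h\leq i}u_{r,h}\geq iC-a-\eta$.

If $\varphi_{r,i}<-\alpha_{r,i}$, then $a\leq(i-1)C$, which is impossible since $C-\eta>1+\eta$. If $\varphi_{r,i}<-\beta_{r,i}$, then $a\leq iC-1$. We obtain
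\begin{gather}
\varphi_{r,i}\geq-\alpha_{r,i},\label{eq:alpha}\\
r\leq R\ \mbox{ and }\ \varphi_{r,i}<-\beta_{r,i}\quad\Longrightarrow\quad\sum_{h\leq i}u_{r,h}\geq1-\eta\ \mbox{ and }\ \sum_{h>i}u_{r,h}\leq2\eta.\label{eq:beta}
\end{gather}

\emph{The set $B$.} Let $\Lambda_i=\varphi_{R+1,i}+c_i$, which is nonnegative by \eqref{eq:alpha}, and let $\Lambda=\sum_i\Lambda_i$. Let $I_i=\varphi_{R+1,i}+\sum_{r=o_i}^Ru_{r,i}$, which measures the idleness at position $i$. By \eqref{eq:phase},
\begin{equation}\label{eq:idle}
I_i\geq\varphi_{r,i}+\sum_{o_i\leq r'<r}u_{r',i}\qquad\mbox{for $o_i\leq r\leq R$.}
\end{equation}
Taking $r=o_i$ and using \eqref{eq:alpha} gives $I_i\geq0$.

Let $w_v$ be the sum of $u_{r,i}$ over the choice rounds $r$ of $v$ and the positions $i<\ell_v$. All these pairs have $r<o_i$, so they do not occur in $I_i$. The numbers $\chi_v=I_{\ell_v}+I_{\ell_v+1}+w_v$ thus satisfy
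$$\sum_v\chi_v\leq\sum_i\varphi_{R+1,i}+\sum_{r\leq R}\sum_iu_{r,i}\leq(\Lambda-R)+(1+\eta)R\leq\lambda\mu.$$
Let $B=\{v\colon\chi_v\geq\lambda/2\}$. Then $|B|\leq2\mu$. If $v\notin B$, then \eqref{eq:idle} gives $\varphi_{r,\ell_v+1}<\lambda$ in every choice or filling round of $v$. In these rounds, \eqref{eq:beta} therefore applies with $i=\ell_v+1$.

\emph{The set $U$.} Let $U$ consist of the tests having a round $r$ in which the sum of $u_{r,i}$ over the rear positions exceeds $2\eta$. For $r\leq R$, this sum is always at most $1+\eta$. It can exceed $2\eta$ only in the rounds of the tests of $U$ and of the variables of $B$. On the other hand, $I_i\geq0$ gives $\sum_{r\leq R}u_{r,i}\geq c_i-\Lambda_i$. Summing over the rear positions,
$$\lambda k-\Lambda\leq\lambda|U|+2\lambda q|B|+2\eta R,$$
which completes the proof of (a).

Suppose that two tests of $U$ prescribe $z<z'$ to $v\notin B$. By \eqref{eq:beta}, the first has a round with $\varphi_{r,\ell_v}\geq-\lambda z$, and the second has a round with $\varphi_{r,\ell_v+1}\geq-\lambda(q-z')$. By \eqref{eq:beta} again, the sum of $u_{r,\ell_v}+u_{r,\ell_v+1}$ over the choice rounds of $v$ is at least $\lambda q(1-\eta)-w_v$. Then \eqref{eq:idle} gives
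$$\chi_v\geq\lambda q(1-\eta)-\lambda z-\lambda(q-z')\geq\lambda(1-\eta q)\geq\lambda/2.$$
This contradiction proves (b).

\emph{The waiting times.} Let $r>R$. By \eqref{eq:phase}, $\sum_i(\varphi_{r,i}+c_i)\geq\Lambda-\eta L$. Each trip of period $r$ carries at most $C$ of the $SC$ users of round $r$, and the remaining ones start later. Before their trips start, these users thus wait in total at least
$$C\sum_i\big(s_{r,i}-(T_{r,i}-\alpha_{r,i})\big)=C\sum_i(\varphi_{r,i}+\alpha_{r,i})\geq C(\Lambda-\eta L).$$
Summing over the $L$ final rounds gives the first bound of (c). If $\eta=0$, the left-hand side is at least $C\Lambda+SCH$ in the last round. All trips of that round are then full, so each user waits a further time $C$. Averaging over the $SC$ users gives the second bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
In \textsc{Multicolored Clique}, we are given a $p$-partite graph $G$ and ask for a clique of size $p$. This problem is NP-hard and W[1]-hard in $p$, and under ETH it has no algorithm running in time $f(p)|G|^{o(p)}$; see \cite[Chapters 13 and 14]{Cygan}.

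Adding isolated vertices, identify each class with $\{0,\ldots,q\}$. The classes are the variables. Each edge is a test, prescribing its two endpoints. Let $k=\binom p2$; we may assume $1\leq k\leq m$. An assignment satisfies $k$ tests if and only if it is a clique. Use one front and one rear position, so that $S=2p+2$, and set $H=0$ and $L=cR$.

If $G$ has a clique, Lemma~\ref{lem:yes} gives an integral solution of \eqref{P} with total waiting time at most $RSC(C+4c)+LSC^2\leq4LSC^2$.

Conversely, consider a free schedule with total waiting time less than $CL\lambda/4$. By the choice of $\pi$, Lemma~\ref{lem:no} applies with $\eta=\frac1{8(R+L)}$. Part (c) gives $\Lambda<\lambda/4+\eta L$, whence $\mu<1/2$. So $B=\varnothing$ and $|U|\geq k$. By (b), one assignment satisfies all tests of $U$, and $G$ has a clique.

In every variant, the two cases are thus separated by a factor $\lambda/(16SC)$. Let $Z=2SC(2pq+m)^2$. Then $16SC\leq Z$ and $n\leq2SCR^2=\lambda^2Z$. With $\lambda=Z^{\lceil1/\eps\rceil}$,
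$$n^{1/2-\eps}\leq\lambda^{1-2\eps}Z^{1/2}\leq\lambda Z^{-3/2}<\frac{\lambda}{16SC}.$$
The instance has polynomial size, all its numbers are polynomial in $n$, and $S=2p+2$. The three statements follow.\qed

\subsection{Proof of Theorem~\ref{thm:max}}
There is $\gamma\in(0,1)$ for which the following is NP-hard~\cite{CC}. Given a graph of maximum degree $3$ and an integer $k$, decide whether its independence number is at least $k$ or at most $(1-\gamma)k$.

Let the graph have $m\geq k$ vertices. Each edge is a variable with $q=1$, whose value designates one of its endpoints. Each vertex is a test, requiring all incident edges to designate it. Take $\lambda=1$, $L=2$, and $H=4$, with $m-k$ front and $k$ rear positions of quota $1$. Then $c=1$ and $S\leq4m$.

An independent set of size $k$ gives $\gmax\leq C+4$ by Lemma~\ref{lem:yes}. Suppose instead that the independence number is at most $(1-\gamma)k$. It is at least $m/4$, so $k\geq m/4$. To a free schedule with $\gmax\leq C+5$, Lemma~\ref{lem:no} applies with $\eta=0$ and $\mu=\Lambda$. Removing from $U$ one endpoint of each edge of $B$ leaves an independent set of size at least $k-\Lambda-3|B|\geq k-7\Lambda$. Hence $\Lambda\geq\gamma m/28$ and $\gmax\geq C+4+\gamma/112$. This proves the first statement.

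For the second, use the instance built from \textsc{Multicolored Clique}, now with $\lambda=1$, $L=2$, and $H=4c$. A clique gives $\gmax\leq C+H$. If a free schedule has $\gmax<C+H+\frac1{2S}$, then Lemma~\ref{lem:no} with $\eta=0$ gives $\mu<1/2$, and there is a clique. The accuracy $\eps=\frac1{3S(C+H)}$ separates the two cases, and $1/\eps$ is polynomial in $|G|$.\qed

\section{When loading takes time: an approximation algorithm}\label{sec:algo}

By Proposition~\ref{prop:zero} we may assume $\nu>0$, and we rescale time so that $\nu=1$. We may also assume $n\geq2$ and $C\leq n$. Let $W^*$ be the least total waiting time of an integral free schedule, so that $W^*\geq n$. Set $K=\lceil\sqrt n\rceil$ and $\eta=1/K$.

\subsection{When the return time is short}

\begin{lemma}\label{lem:short}
If $\pi<CK$, an integral solution of \eqref{P} with total waiting time at most $3CKW^*$ can be computed in polynomial time.
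\end{lemma}

\begin{proof}
At each instant $i(\pi+C)$, for $i=0,1,\ldots$, take the $SC$ oldest waiting users, or all of them if there are fewer. Put them in at most $S$ trips leaving at $i(\pi+C)+C$. This is feasible, and only the at most $n$ instants with a waiting user need be examined.

Let user $k$ be taken at instant $i$. Let $i_0\leq i$ be smallest such that the instants $i_0,\ldots,i-1$ each take $SC$ users, and let $k_0$ be the first user taken at instant $i_0$. Then $t_{k_0}>(i_0-1)(\pi+C)$ and $k-k_0\geq(i-i_0)SC$.

In any integral free schedule, at least $k-k_0+1$ of the first $k$ users to leave arrive at or after $t_{k_0}$. Some shuttle carries more than $(i-i_0)C$ of these, in more than $i-i_0$ trips. The $k$th user to leave thus leaves no earlier than $t_{k_0}+(i-i_0)(\pi+C)>(i-1)(\pi+C)$. Summing over $k$, our total is at most $W^*+n(\pi+2C)\leq3CKW^*$.
\end{proof}

\subsection{The algorithm}
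From now on, $\pi\geq CK$. We round a fractional schedule. The danger is that a shuttle loaded slightly more than its fractional counterpart becomes later at every trip. Each of our trips will follow a window of fractional trips. An overload will then be either small or accompanied by skipped fractional trips, and skipping $S$ of those saves a whole return time.

\subsubsection*{Step 1: a linear program}
There is a variable $z_{s,x}\geq0$ for each load $x\in\{1,\ldots,C\}$ and each start $s=t_k+a\pi+b$ with $a,b\in\{0,\ldots,n\}$. Define
$$A(t)=\sum_{s\leq t}z_{s,x},\qquad N(t)=\sum_{s+x\leq t}z_{s,x},\qquad Q(t)=D(t)-\sum_{s+x\leq t}xz_{s,x},\qquad M=N+Q.$$
The first three count the trips started, the trips that have left, and the users waiting. Solve
\begin{equation}\label{LP}\tag{L}
\begin{array}{rlll}
\operatorname{Min}&\int Q(t)\,dt\smallskip\\
\mbox{s.t.}&\sum xz_{s,x}=n,\quad\sum_{s\leq t}xz_{s,x}\leq D(t)&\mbox{for all $t$}&\textup{(i)}\smallskip\\
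&A(t)-N(t-\pi)\leq S&\mbox{for all $t$}&\textup{(ii)}\smallskip\\
&A(t')+\big\lceil(D(t)-D(t'))/C\big\rceil\leq M(t)&\mbox{for all $t'\leq t$.}&\textup{(iii)}
\end{array}
\end{equation}
All functions involved are step functions with polynomially many prescribed breakpoints, so \eqref{LP} has polynomial size. Let $W$ be its value, and fix an optimal solution. By (iii) with $t'=t$, we have $N\leq A\leq M$.

Let $U=\sum z_{s,x}$. For $u\in(0,U]$, define the $u$th start and the $u$th departure by
$$\sigma(u)=\min\{t\colon A(t)\geq u\},\qquad\delta(u)=\min\{t\colon N(t)\geq u\}.$$
Since $A(t-C)\leq N(t)\leq A(t-1)$, the function $\xi=\delta-\sigma$ has values in $[1,C]$. Extend $\xi$ by $1$ outside $(0,U]$, and let $Y(u)=\int_0^u\xi$. This is an increasing bijection of $\mathbb R$ with slopes in $[1,C]$.

\subsubsection*{Step 2: the groups}
Given $\theta\in[0,\eta)$, let $u\up$ be the smallest element of $\theta+\eta\mathbb Z$ that is at least $u$. Note that $(u+1)\up=u\up+1$. A time $t$ is \emph{quiet} if $N(t)\up=M(t)\up$, and then
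\begin{equation}\label{eq:quiet}
M(t)\up=A(t)\up<A(t)+\eta.
\end{equation}
For a uniformly random $\theta$, a time $t$ fails to be quiet with probability at most $KQ(t)$. Choose $\theta$ so that the nonquiet times have measure at most $KW$. This measure is a step function of $\theta$ with polynomially many steps, so such a $\theta$ is found by enumeration.

Cut the list of users after user $D(t)$, for every quiet $t$. The values $0$ and $n$ are cuts, and the pieces are the \emph{groups}. Give each group as few trips as possible, and provisionally fill all of them completely, except perhaps its first. Let $0=\uy_0<\cdots<\uy_m=n$ be the resulting cumulative loads, and let $a_j$ be the arrival time of user $\uy_j$.

\subsubsection*{Step 3: the windows}
Set $b_0=-1$ and, for $j=1,\ldots,m$,
$$b_j=\max\big(b_{j-1}+1,\ A(a_j^-),\ Y^{-1}(\uy_j-C)\big),\qquad J_j=(b_j,\,b_j+1-\eta],$$
where $A(a_j^-)$ is a left limit. The windows $J_j$ are disjoint, and they lie in $(0,U]$ by Claim~\ref{cl:b} below. Let $G_j$ and $\xi_j$ be the means of $\delta$ and $\xi$ on $J_j$.

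\subsubsection*{Step 4: the loads}
Let $\Delta=W/K$. For each group, with trips $j_0+1,\ldots,j_1$, and for $j_0\leq j\leq j_1$, set
$$Z_j=\uy_{j_1}-\sum_{i=j+1}^{j_1}\xi_i,\qquad y_j=\max(\uy_j,\,Z_j-\kappa),$$
where
$$\kappa=\max\Big(0,\ Z_{j_0}-\uy_{j_0},\ \max_{j_0<j\leq j_1}\big(Z_j-D(G_j+\Delta)\big)\Big).$$
We have $y_{j_0}=\uy_{j_0}$ and $y_{j_1}=\uy_{j_1}$, so consecutive groups agree. Let $x_j=y_j-y_{j-1}$.

We now use two-way rounding~\cite{Knuth}. Given real numbers and two orderings of them, a flow computation rounds each number to its floor or ceiling so that every partial sum, in both orderings, is also rounded to its floor or ceiling. Apply it to the $x_j$, with the natural ordering and the ordering $1,1+S,1+2S,\ldots,2,2+S,\ldots$. Let $\tilde x_j$ be the rounded loads and $\tilde y_j$ their partial sums.

\subsubsection*{Step 5: the departures}
Omitting terms with a nonpositive index, set
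$$\tilde d_j=\max\big(G_j+\Delta+C,\ \tilde d_{j-1},\ \tilde d_{j-S}+\pi+\tilde x_j\big),$$
and output $(\tilde{\boldsymbol d},\tilde{\boldsymbol y})$. All five steps take polynomial time.

\subsection{Proof of Theorem~\ref{thm:algo}}
We rely on four lemmas, proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:lp}
We have $n\leq W\leq W^*$.
\end{lemma}

\begin{lemma}\label{lem:G}
We have $a_j\leq G_j$ for all $j$, and $\sum_j(G_j-a_j)\leq2W$.
\end{lemma}

\begin{lemma}\label{lem:feas}
The output is an integral solution of \eqref{P}, and $\tilde y_j\geq\uy_j$ for all $j$.
\end{lemma}

\begin{lemma}\label{lem:delay}
We have $\tilde d_j\leq G_j+\Delta+26CK$ for all $j$.
\end{lemma}

Lemma~\ref{lem:short} settles the case $\pi<CK$. Otherwise, for a user $k$, define $j=j(k)$ by $\uy_{j-1}<k\leq\uy_j$. By Lemma~\ref{lem:feas}, this user leaves by time $\tilde d_j$. By Lemma~\ref{lem:delay}, the wait is at most
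$$(a_j-t_k)+(G_j-a_j)+\Delta+26CK.$$
Fix a time $t$. If $t_k\leq t<a_{j(k)}$, then $\uy_{j(k)-1}<D(t)<\uy_{j(k)}$. So there are at most $C$ such users, and none if $t$ is quiet. Integrating over $t$, the terms $a_j-t_k$ sum to at most $CKW$. The terms $G_j-a_j$ sum to at most $2CW$ by Lemma~\ref{lem:G}. Using $K\geq2$, $n\leq K^2$, and Lemma~\ref{lem:lp}, the total waiting time is at most
$$CKW+2CW+nW/K+26CKn\leq29\,CKW\leq29\,CKW^*.$$
This proves the theorem.\qed

\section{Proofs of Lemmas of Section~\ref{sec:algo}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Take an integral free schedule and move its trips as early as possible. Every start then has the form required in Step~1. Let $z_{s,x}$ count the trips with start $s$ and load $x$. Constraints (i) and (ii) hold, and the objective is the total waiting time.

For (iii), consider the trips carrying a user who has arrived by time $t$. Each has left by time $t$ or carries a user counted in $Q(t)$, so there are at most $M(t)$ of them. They include the $A(t')$ trips started by time $t'$. They also include at least $\lceil(D(t)-D(t'))/C\rceil$ other trips, for the users arriving in $(t',t]$. Hence $W\leq W^*$.

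Finally, (i) gives $Q(t)\geq\sum_{s\leq t<s+x}xz_{s,x}$ for every feasible solution, so $W\geq\sum x^2z_{s,x}\geq n$.
\end{proof}

\begin{claim}\label{cl:Y}
For all $t$, we have $Y(A(t))\leq D(t)\leq Y(M(t))$. Moreover, $\sigma(u')\geq\delta(u)+\pi$ whenever $u>0$ and $u+S\leq u'\leq U$.
\end{claim}

\begin{proof}
Consider a set of fractional trips of total weight $u$. The weighted sum of their starts is at least $\int_0^u\sigma$, and that of their departures is at least $\int_0^u\delta$. For the trips with $s\leq t$ the first bound is an equality, so $Y(A(t))\leq\sum_{s\leq t}xz_{s,x}\leq D(t)$. For the trips with $s+x\leq t$ the second is an equality, so $Y(N(t))\geq D(t)-Q(t)$. The slopes of $Y$ are at least $1$, whence $Y(M(t))\geq D(t)$.

For the last statement, (ii) at $t=\sigma(u')$ gives $N(t-\pi)\geq u'-S\geq u$.
\end{proof}

If $j=0$ or $j$ is the last trip of a group, let $q_j$ be a quiet time with $D(q_j)=\uy_j$. We have $a_j\leq q_j<a_{j+1}$ whenever these terms are defined.

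\begin{claim}\label{cl:b}
Let $1\leq j\leq m$. Then $|Y(b_j)-\uy_j|\leq C$, and $b_j+1\leq M(t)\up$ for all $t\geq a_j$. In particular $J_j\subseteq(0,M(t)]$ for all $t\geq a_j$, and $J_j\subseteq(0,U]$.
\end{claim}

\begin{proof}
The bound $Y(b_j)\geq\uy_j-C$ holds by definition. We prove the other two by induction on $j$. Let $j_0+1$ be the first trip of the group of $j$. We have
\begin{equation}\label{eq:end}
b_{j_0}+1\leq A(q_{j_0})\up.
\end{equation}
This is clear if $j_0=0$, and follows from the induction hypothesis and \eqref{eq:quiet} otherwise. Unfolding the definition of $b_j$ leaves three cases. In the last two, $j_0<i\leq j$, so that $\uy_j=\uy_i+C(j-i)$.

Suppose $b_j=b_{j_0}+j-j_0$. Since $D(t)-D(q_{j_0})\geq\uy_j-\uy_{j_0}>C(j-j_0-1)$, constraint (iii) gives $A(q_{j_0})+j-j_0\leq M(t)$. Rounding up and using \eqref{eq:end}, we get $b_j+1\leq M(t)\up$. Also $b_j\leq A(q_{j_0})+j-j_0$, so Claim~\ref{cl:Y} gives $Y(b_j)\leq\uy_{j_0}+C(j-j_0)\leq\uy_j+C$.

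Suppose $b_j=A(a_i^-)+j-i$. Take $t'<a_i$ with $A(t')=A(a_i^-)$. Then $D(t')<\uy_i$, so (iii) gives $b_j+1\leq M(t)$. Claim~\ref{cl:Y} gives $Y(b_j)\leq D(t')+C(j-i)\leq\uy_j$.

Suppose $b_j=Y^{-1}(\uy_i-C)+j-i$. Then $Y(b_j+1)\leq\uy_j\leq D(t)\leq Y(M(t))$, which gives both bounds.

The inclusions follow from $b_j\geq0$, from $M(t)\up<M(t)+\eta$, and from $M(t)=U$ for large $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:G}]
Every $u\in J_j$ exceeds $A(a_j^-)$, so $\delta(u)\geq\sigma(u)\geq a_j$. Hence $G_j\geq a_j$, and
$$(1-\eta)\sum_j(G_j-a_j)=\int\Big|\bigcup_{j\colon a_j\leq t}\{u\in J_j\colon\delta(u)>t\}\Big|\,dt,$$
where $|\cdot|$ is the Lebesgue measure. By Claim~\ref{cl:b}, the union lies in $(N(t),M(t)]$, an interval of length $Q(t)$. The integral is thus at most $W$, and $\eta\leq1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:feas}]
Within a group, $(\uy_j)$ and $(Z_j-\kappa)$ have increments in $[1,C]$, and so has their maximum. Hence $x_j\in[1,C]$. By Lemma~\ref{lem:G}, $\uy_j\leq D(a_j)\leq D(G_j+\Delta)$. The choice of $\kappa$ then gives $\uy_j\leq y_j\leq D(G_j+\Delta)$. All these bounds are integers, so they also hold for $\tilde x_j$ and $\tilde y_j$. In particular $\tilde y_m=n$ and $\tilde y_j\leq D(\tilde d_j-\tilde x_j)$. The other constraints hold by the definition of $\tilde d_j$.
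\end{proof}

The next claim charges overloads to skipped fractional trips. Set $p_j=C(G_j-a_j)/\Delta$. By Lemma~\ref{lem:G}, $\sum_jp_j\leq2CK$.

\begin{claim}\label{cl:over}
Let $1\leq i<k\leq m$, and let $F=b_k-b_i-(k-i)$, which is nonnegative. Then
$$\sum_{j=i+1}^k(x_j-\xi_j)^+\leq6C+2CF+\sum_{j=i+1}^k(p_j+3C\eta).$$
\end{claim}

\begin{proof}
Set $b_{m+1}=\max(b_m+1,U)$, and $e_j=C(b_{j+1}-b_j-1+\eta)$ for $0\leq j\leq m$. Then
\begin{equation}\label{eq:steps}
Y(b_{j+1})-Y(b_j+1-\eta)\leq e_j\quad(j\geq0),\qquad Y(b_j+1-\eta)-Y(b_j)\leq\xi_j\quad(j\geq1).
\end{equation}

\emph{A part of a group.} Let $i'\leq k'$ be trips of the same group. By Claim~\ref{cl:b}, $Y(b_{k'})-Y(b_{i'})\geq C(k'-i')-2C$. With \eqref{eq:steps}, this gives
\begin{equation}\label{eq:part}
\sum_{j=i'}^{k'}(x_j-\xi_j)^+\leq\sum_{j=i'}^{k'}(C-\xi_j)\leq3C+\sum_{j=i'}^{k'-1}e_j.
\end{equation}

\emph{A whole group.} Let its trips be $j_0+1,\ldots,j_1$. The numbers $x_j-\xi_j$ are the increments of the sequence $y_j-Z_j=\max(\uy_j-Z_j,-\kappa)$. This sequence is at least $-\kappa$, is nondecreasing from $j_0+1$ on, and vanishes at $j_1$. Its positive increments thus sum to at most $\kappa$.

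We now bound $\kappa$. We have $b_{j_1+1}\geq A(q_{j_1})$. Claim~\ref{cl:Y} and \eqref{eq:quiet} then give $\uy_{j_1}\leq Y(M(q_{j_1}))\leq Y(b_{j_1+1})+C\eta$. By \eqref{eq:steps},
$$Z_j\leq Y(b_j+1-\eta)+C\eta+\sum_{h=j_0}^{j_1}e_h\qquad\mbox{for $j_0\leq j\leq j_1$.}$$
For $j=j_0$, inequality \eqref{eq:end} and Claim~\ref{cl:Y} give $Y(b_{j_0}+1-\eta)\leq\uy_{j_0}$.

Let $j>j_0$. On $J_j$, the function $\sigma$ is at least $a_j$ and has mean at most $G_j$. Consider the points $u\in J_j$ with $\sigma(u)>G_j+\Delta$, that is, with $u>A(G_j+\Delta)$. They form a proper subset of $J_j$, of measure at most $(G_j-a_j)/\Delta$ by Markov's inequality. Hence $b_j+1-\eta\leq A(G_j+\Delta)+p_j/C$, and Claim~\ref{cl:Y} gives $Y(b_j+1-\eta)\leq D(G_j+\Delta)+p_j$. Altogether,
\begin{equation}\label{eq:whole}
\sum_{j=j_0+1}^{j_1}(x_j-\xi_j)^+\leq\kappa\leq C\eta+\sum_{j=j_0}^{j_1}e_j+\sum_{j=j_0+1}^{j_1}p_j.
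\end{equation}

\emph{Conclusion.} Split $\{i+1,\ldots,k\}$ according to the groups. Apply \eqref{eq:part} to the first and last parts, and \eqref{eq:whole} to the others, of which there are at most $k-i$. Only the $e_j$ with $i\leq j<k$ occur, each at most twice, and their sum is $CF+C\eta(k-i)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:delay}]
The windows are translates of each other, so $(G_j)$ is nondecreasing. Since $b_j\geq b_{j-S}+S$ and the mean of $\sigma$ on $J_j$ is $G_j-\xi_j$, Claim~\ref{cl:Y} gives
\begin{equation}\label{eq:one}
G_j\geq G_{j-S}+\pi+\xi_j.
\end{equation}
It also gives $\delta(u+S)\geq\delta(u)+\pi$, and hence, for every integer $\ell\geq0$,
\begin{equation}\label{eq:many}
b_k\geq b_i+\ell S\quad\Longrightarrow\quad G_k\geq G_i+\ell\pi.
\end{equation}

Consider the directed graph on $\{1,\ldots,m\}$ with \emph{short} arcs $(j-1,j)$ of length $0$ and \emph{long} arcs $(j-S,j)$ of length $\pi+\tilde x_j$. The \emph{excess} of a path from $i$ to $k$ is its length minus $(G_k-G_i)$. By Step~5, $\tilde d_j-(G_j+\Delta+C)$ is the excess of some path ending at $j$, possibly with no arc. It suffices to show that every path has excess at most $25CK$.

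The excess is additive along a path. A short arc has excess at most $0$. By \eqref{eq:one}, a long arc entering $j$ has excess at most $\tilde x_j-\xi_j\leq C$. A path has at most $n/S\leq K^2/S$ long arcs, so we are done if $S\geq K$.

If $S<K$, cut the path into at most $\lceil K/S\rceil\leq2K/S$ pieces, each with at most $K$ long arcs. Consider a piece from $i$ to $k$, with $\ell\leq K$ long arcs and $h$ short arcs. With $F$ as in Claim~\ref{cl:over}, we have $b_k-b_i=\ell S+h+F$.

Suppose $h+F\geq S$. Then \eqref{eq:many} and $\pi\geq CK$ give $G_k-G_i\geq(\ell+1)\pi\geq\ell(\pi+C)$. The piece has excess at most $0$.

Suppose $h+F<S$. The long arcs form at most $h+1\leq S$ runs of consecutive arcs. The heads of the arcs of a run are consecutive in the second ordering of Step~4, so $\sum(\tilde x_j-x_j)\leq2$ over each run. By Claim~\ref{cl:over}, the piece has excess at most
$$2S+6C+2CS+\sum_{j=i+1}^k(p_j+3C\eta)\leq10CS+\sum_{j=i+1}^k(p_j+3C\eta).$$

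Summing over the pieces, the path has excess at most $20CK+2CK+3C\eta n\leq25CK$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Baptiste} P.~Baptiste. Batching identical jobs. \emph{Math. Methods Oper. Res.}, 52:355--367, 2000.

\bibitem{BK} P.~Brucker and S.~A. Kravchenko. Scheduling jobs with equal processing times and time windows on identical parallel machines. \emph{J. Sched.}, 11:229--237, 2008.

\bibitem{CCKL} T.~C.~E. Cheng, Z.-L. Chen, M.~Y. Kovalyov, and B.~M.~T. Lin. Parallel-machine batching and scheduling to minimize total completion time. \emph{IIE Trans.}, 28:953--956, 1996.

\bibitem{CC} M.~Chleb\'{\i}k and J.~Chleb\'{\i}kov\'a. Complexity of approximating bounded variants of optimization problems. \emph{Theoret. Comput. Sci.}, 354:320--338, 2006.

\bibitem{Christou} D.~Christou, J.~Chen, N.~Sharma, A.~Akella, S.~Chawla, and S.~Shakkottai. Online batching with lookahead: adversarial limits and stochastic gains. arXiv:2610.16013, 2026.

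\bibitem{CKS} A.~Condotta, S.~Knust, and N.~V. Shakhlevich. Parallel batch scheduling of equal-length jobs with release and due dates. \emph{J. Sched.}, 13:463--477, 2010.

\bibitem{CDEW} M.~Conforti, M.~Di~Summa, F.~Eisenbrand, and L.~A. Wolsey. Network formulations of mixed-integer programs. \emph{Math. Oper. Res.}, 34:194--209, 2009.

\bibitem{Cygan} M.~Cygan, F.~V. Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{DM} L.~Daudet and F.~Meunier. Minimizing the waiting time for a one-way shuttle service. arXiv:1706.01733, 2017.

\bibitem{Hurdle} V.~F. Hurdle. Minimum cost schedules for a public transportation route, I: Theory. \emph{Transportation Sci.}, 7:109--137, 1973.

\bibitem{Inoue} Y.~Inoue. Queueing analysis of GPU-based inference servers with dynamic batching: a closed-form characterization. arXiv:1912.06322, 2019.

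\bibitem{KTW} H.~Kellerer, T.~Tautenhahn, and G.~J. Woeginger. Approximability and nonapproximability results for minimizing total flow time on a single machine. \emph{SIAM J. Comput.}, 28:1155--1166, 1999.

\bibitem{Knuth} D.~E. Knuth. Two-way rounding. \emph{SIAM J. Discrete Math.}, 8:281--290, 1995.

\bibitem{KK} F.~Koehler and S.~Khuller. Optimal batch schedules for parallel machines. In \emph{Algorithms and Data Structures (WADS)}, 2013.

\bibitem{Newell} G.~F. Newell. Dispatching policies for a transportation route. \emph{Transportation Sci.}, 5:91--105, 1971.

\end{thebibliography}

\end{document}
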